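\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Exponential Weight Divergence of Almost Every Deep Neural Network under Super-Twisting Online Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elkins and Fahimi adapt the last layer of a deep neural network (DNN) with a super-twisting law that drives the prediction error to zero in finite time. We ask what happens to the weights while the error is zero. We prove that, on every periodic orbit, they diverge exponentially for almost every network with a non-polynomial analytic activation and at least two hidden layers, all of width at least three. The error of a frozen copy of the network, evaluated on the same orbit, diverges at the same rate. For ReLU networks this holds almost everywhere in an explicit open set, whose probability under Gaussian initialization tends to one with the width. The cause is the division of the correction between weight and bias. Every analytic division of rank at least three is either a constant-gain normalized gradient, which is never exponentially unstable, or is exponentially unstable for almost every network on each orbit or its time reversal. The proof rests on an explicit seventh-order expansion of a trace of the monodromy matrix. We further show that an arbitrarily small calibration error in the input derivative makes the prediction error itself unbounded, even after training under spectral normalization.
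\end{abstract}

\section{Introduction}

A deep neural network (DNN) that models a dynamical system loses accuracy when the system changes. An inexpensive remedy is to freeze the hidden layers and adjust the last layer during operation. Elkins and Fahimi \cite{ef} pose this adjustment as a control problem and solve it with the super-twisting algorithm (STA). Their law cancels the motion of the output caused by the input, adds an STA term, and assigns half of the resulting correction to the weights and half to the bias. When the input derivative is known, the prediction error vanishes after a finite time. When it is estimated, they bound the resulting perturbation through the spectral norms of the layers.

The prediction error is one number, while the last layer has many parameters. Holding the error at zero leaves the other degrees of freedom in motion. In the language of control, these are the \emph{zero dynamics} of the adapted network. They determine whether the network becomes a better model, and whether the spectral bound imposed in training survives deployment.

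In this work, we determine the stability of these dynamics when the input follows a periodic orbit, such as the Van der Pol cycle of \cite{ef}. On \emph{every} orbit they are exponentially unstable for \emph{almost every} deep network with analytic activation (Theorem~\ref{thm:main}), and for wide random ReLU networks with probability tending to one (Theorem~\ref{thm:relu}). The instability needs no noise, approximation error or adversarial input, and its rate does not depend on the STA gains. It cannot be seen in the prediction error when the input derivative is exact. It appears there under an arbitrarily small miscalibration of that derivative (Theorem~\ref{thm:noise}).

\section{Motivating Example}

Take two features $\varphi=r(\cos\omega,\sin\omega)^\top$, the output $w^\top\varphi+b$, and the target $y\equiv0$. Start with zero error and zero integrator state. The error then stays zero, and the law of \cite{ef} reduces to
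\[
\dot w=-\frac{\varphi\,\dot\varphi^\top w}{2|\varphi|^2}.
\]
The radial and angular components of $w$ satisfy
\[
dw_r=-\tfrac12 w_r\,\frac{dr}{r}+\tfrac12 w_\omega\,d\omega,\qquad dw_\omega=-w_r\,d\omega .
\]
A circular arc of angle $\beta$ therefore rotates $(\sqrt2\,w_r,w_\omega)$ by $\beta/\sqrt2$. A radial segment from $r_1$ to $r_2$ divides $w_r$ by $k=\sqrt{r_2/r_1}$. One circuit around the corresponding annular sector multiplies $w$ by the commutator $M$ of these two maps, for which
\[
\det M=1,\qquad \tr M=2+(k+k^{-1}-2)\sin^2(\beta/\sqrt2).
\]
Choose $r_2=4r_1$ and $\beta=\pi/(2\sqrt2)$, so that the sector fits in the positive quadrant, as ReLU features must. Then $M$ has the eigenvalue $(9+\sqrt{17})/8\approx1.64$. Thirty circuits amplify the corresponding weight by more than $10^6$, while the network predicts the zero signal perfectly at every instant. We will show that this behavior is typical.

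\section{Related Work}

Sliding mode learning for a linear neuron was studied by Sira-Ram\'irez and Colina-Morles \cite{sira}, who observed that on the sliding surface the weights obey a linear time-varying equation. Their update follows the normalized gradient, which is the exceptional case of our theorem. For gradient-type learning in multilayer networks, Shen et al.\ \cite{shen} recently emphasized that output convergence leaves marginal zero dynamics, which they treat with excitation and damping. Drift of parameters under disturbances is classical in adaptive control \cite{ioannou}.

The closest instability results that we know come from adaptive filtering. Sethares \cite{sethares} constructs destabilizing periodic inputs for a large class of LMS variants that apply a nonlinearity to the regressor, and Rupp \cite{rupp} surveys worst-case divergence. These results assert that a bad input exists. In a deployed DNN, the plant prescribes the orbit and the architecture confines the regressor to a finite-dimensional family of curves, which need not contain the constructed inputs.

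The failure of internal variables to return after a closed path is called holonomy, and is familiar from redundant manipulators \cite{klein,shamir}. Up to a scalar factor, our weight equation is parallel transport for a projectively flat connection. Ch\'eritat and Tahar \cite{ct} study such connections. They show that the infinitesimal holonomy preserves a Hessian metric, a fact that reappears in Lemma~\ref{lem:seven}, and that the holonomy group of their canonical models is the full special linear group. Our use of a vanishing cubic form to recognize quadrics is borrowed from the Pick--Berwald theorem \cite{ns}. A holonomy group, however, also describes only what \emph{some} loop can do. The contributions of this work are:

1) Instability on each prescribed orbit for almost every network of a fixed architecture, together with a determination of all exceptional analytic rules of rank at least three.

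2) An explicit formula that detects this instability, although its signature vanishes through sixth order in the amplitude of the features.

3) A proof that a bounded error in the input derivative, together with offline spectral normalization, does not give a bounded prediction error.

\section{Background}

We first fix the networks and inputs, and then the update laws. Norms are Euclidean, and $K$ denotes a constant that may change from line to line.

\subsection{DNNs on Periodic Orbits}

The network with activation $\sigma$ and input $x\in\R^d$ is
\begin{equation}\label{eq:net}
\psi_0=x,\qquad \psi_i=\sigma(W_i\psi_{i-1}+b_i)\in\R^{n_i}\quad(1\le i\le L-1),\qquad \hat y=w^\top\varphi+b,
\end{equation}
where $\varphi=\psi_{L-1}\in\R^n$ is the feature vector. We assume $L\ge3$ and $n_i\ge3$ for every hidden layer. The frozen hidden parameters form a vector $\vartheta\in\R^N$, and ``almost every'' refers to Lebesgue measure. The laws below act separately on each output, so one output suffices.

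A \emph{loop} is a Lipschitz $T$-periodic curve, and $\oint$ denotes integration over a period. An \emph{orbit} is a $C^1$ loop that is injective on $[0,T)$. Every nonconstant periodic solution of a smooth autonomous system is an orbit. The input $x(t)$ is an orbit, and the target $y(t)$ is $T$-periodic and $C^2$.

We use two standard facts. A real-analytic function on a connected open set is either identically zero or nonzero almost everywhere. Also, if $\sigma$ is continuous and not a polynomial, the functions $\sigma(k^\top x+c)$ span a dense subspace of the continuous functions on any compact subset of $\R^d$ \cite{leshno}.

\subsection{The Super-Twisting Update}

A \emph{rule} is a real-analytic map $a:U\to\R^n$, where $U=\R^n\setminus\{0\}$. Write
\[
\nu=\begin{pmatrix}\varphi\\1\end{pmatrix},\qquad \xi(\varphi)=\begin{pmatrix}a(\varphi)\\1-a(\varphi)^\top\varphi\end{pmatrix}.
\]
Thus $\xi$ is the general update direction that depends on the features and satisfies $\nu^\top\xi=1$. Let $e_1=\hat y-y$ and $\Gamma=\dot\varphi^\top w$, and let $\hat\Gamma$ be the available value of $\Gamma$. For gains $k_1,k_2>0$, the update law is
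\begin{equation}\label{eq:law}
\begin{pmatrix}\dot w\\ \dot b\end{pmatrix}=\xi(\varphi)(u-\hat\Gamma),\qquad
u=-k_1|e_1|^{1/2}\sign(e_1)+z,\qquad \dot z=-k_2\sign(e_1),
\end{equation}
with solutions in the sense of Filippov \cite{filippov}. The law of \cite{ef} is the case $\alpha=1/2$ of
\begin{equation}\label{eq:split}
a(\varphi)=\alpha\,\varphi/|\varphi|^2 .
\end{equation}
With $e_2=z-\dot y$, every rule gives the same error dynamics:
\begin{equation}\label{eq:err}
\dot e_1=-k_1|e_1|^{1/2}\sign(e_1)+e_2+\Gamma-\hat\Gamma,\qquad \dot e_2=-k_2\sign(e_1)-\ddot y .
\end{equation}
For $\hat\Gamma=\Gamma$ and any bound on $|\ddot y|$, there are gains that make the origin of \eqref{eq:err} globally finite-time stable \cite{levant,moreno}. We call such gains \emph{admissible}.

A rule is a \emph{normalized gradient} if $\xi=P\nu/(\nu^\top P\nu)$ for a constant symmetric positive semidefinite matrix $P$ with $\nu^\top P\nu>0$ on $U$. A rule has \emph{potential} $q>0$ if $a=\nabla q/(2q)$. Since $U$ is simply connected, a potential exists exactly when the Jacobian $Da$ is symmetric, and it is unique up to a constant factor. A quadratic polynomial that is positive on $U$ has the form $\nu^\top P\nu$ with $P$ positive semidefinite. The normalized gradients are therefore exactly the rules whose potential satisfies $D^3q\equiv0$.

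The \emph{rank} of a rule is the maximal rank on $U$ of
\[
H=Da+aa^\top .
\]
Since $D\xi\,X+(a^\top X)\xi=(HX,-\varphi^\top HX)$, this is the number of independent ways in which the line spanned by $\xi$ turns as the features vary. For \eqref{eq:split},
\begin{equation}\label{eq:Hsplit}
q=|\varphi|^{2\alpha},\qquad H=\frac{\alpha}{|\varphi|^2}\Big(I+(\alpha-2)\frac{\varphi\varphi^\top}{|\varphi|^2}\Big).
\end{equation}
For $\alpha\notin\{0,1\}$ this rule has rank $n$ and is not a normalized gradient.

\section{Weight Dynamics under Super-Twisting Control}

As in \cite{ef}, we distinguish whether $\dot x$, and hence $\Gamma$, is known or estimated.

\subsection{Case I: Known $\dot x$}

When $\hat\Gamma=\Gamma$, system \eqref{eq:err} does not involve the weights. It supplies the input $u$ to the linear equation
\begin{equation}\label{eq:w}
\dot w=-a(\varphi)\dot\varphi^\top w+a(\varphi)u,
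\end{equation}
and $b=y+e_1-w^\top\varphi$. For a loop $\varphi$ in $U$, let $\Psi(t)$ be the fundamental matrix of the homogeneous part, with $\Psi(0)=I$. Define the monodromy matrix and the growth rate by
\[
M=\Psi(T),\qquad \mu=T^{-1}\log(\text{spectral radius of }M).
\]
Neither depends on the target or the gains. Reversing the loop replaces $M$ by $M^{-1}$. If loops converge uniformly with a common Lipschitz constant, their derivatives converge weak-$*$, so line integrals and monodromy matrices converge. These quantities are thus continuous in $\vartheta$, including for ReLU networks.

To measure what has been learned at time $t$, we freeze the network and evaluate it on the whole orbit:
\[
R(t)=\max_s\,|w(t)^\top\varphi(s)+b(t)-y(s)| .
\]

\begin{lemma}\label{lem:growth}
Suppose $\mu>0$. Fix any gains and any solution of \eqref{eq:err} with $\hat\Gamma=\Gamma$. There is a proper affine subspace $\mathcal E\subset\R^n$ such that, for $w(0)\notin\mathcal E$,
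\[
\lim_{t\to\infty}t^{-1}\log|w(t)|=\lim_{t\to\infty}t^{-1}\log R(t)=\mu .
\]
\end{lemma}

\begin{proof}
From \eqref{eq:err}, $e_2=O(t)$ and $e_1=O(t^2)$, so $u=O(t)$. Variation of constants bounds both growth rates above by $\mu$.

Let $\Pi$ be the spectral projection of $M$ for its eigenvalues of largest modulus. For $t=jT+s$ with $0\le s<T$, we have $\Psi(t)=\Psi(s)M^j$. Hence $\Pi\Psi(t)^{-1}$ decays exponentially, and
\begin{equation}\label{eq:zeta}
\Pi\Psi(t)^{-1}w(t)\longrightarrow\zeta=\Pi w(0)+\int_0^\infty\Pi\Psi^{-1}a(\varphi)u\,dt .
\end{equation}
Let $\mathcal E$ be the set of $w(0)$ with $\zeta=0$. Since $\|M^{-j}\Pi\|=\ee^{-\mu t+o(t)}$, outside $\mathcal E$ we get $|\Pi\Psi(s)^{-1}w(t)|\ge \ee^{\mu t-o(t)}$. This proves the first limit.

Consider the seminorm $\osc(v)=\max_s v^\top\varphi(s)-\min_s v^\top\varphi(s)$. A vector in its kernel is a constant solution of the homogeneous equation. It is fixed by every $\Psi(s)$ and by $M$, and so is annihilated by $\Pi$. It follows that $|\Pi\Psi(s)^{-1}v|\le K\osc(v)$ for all $v$ and all $s\in[0,T]$. The second limit follows from $2R(t)\ge\osc(w(t))-2\max|y|$.
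\end{proof}

It remains to decide when $\mu>0$. Liouville's formula gives
\begin{equation}\label{eq:det}
\log\det M=-\oint a(\varphi)^\top d\varphi ,
\end{equation}
so $\det M=1$ for rules with a potential. For such rules we use the test function
\[
F(\varphi)=\tr M-\tr M^{-1}.
\]
If all eigenvalues of the real matrix $M$ lie on the unit circle, then $F=0$. Because $\det M=1$, it follows that
\begin{equation}\label{eq:test}
F(\varphi)\neq0\quad\Longrightarrow\quad \mu>0\text{ for both the loop and its reversal.}
\end{equation}

\begin{lemma}\label{lem:seven}
Let the rule have potential $q$, and let $p\in U$. Write $H$ for $H(p)$ and $C$ for the symmetric trilinear form $D^3q(p)/(2q(p))$. For a loop $g$, set $A=\oint g\,dg^\top$. Then
\begin{equation}\label{eq:seven}
F(p+\epsilon g)=\epsilon^7Q_p(g)+O(\epsilon^8),\qquad Q_p(g)=\oint C\big(g,\,dg,\,(AH)^2g\big),
\end{equation}
uniformly over loops $g$ with $\|g\|_\infty+\|\dot g\|_\infty$ bounded.
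\end{lemma}

\begin{proof}
Let $\varphi=p+\epsilon g$. The adjoint equation $\dot v=\dot\varphi\,a(\varphi)^\top v$ has monodromy $M^{-\top}$, and along it $\frac{d}{dt}(a(\varphi)^\top v)=\dot\varphi^\top H(\varphi)v$. The periodic change of variables $\eta=(I-\epsilon g\,a(\varphi)^\top)v$ gives
\[
\dot\eta=-\epsilon^2g\dot g^\top H(\varphi)v
=-\epsilon^2g\dot g^\top\big[H+\epsilon(\partial_gH+Hga^\top)+O(\epsilon^2)\big]\eta .
\]
Here and below, $a$ and the directional derivative $\partial_gH$ are evaluated at $p$. Differentiating the identity $H=D^2q/(2q)-aa^\top$ and using $Da=H-aa^\top$ yields
\[
\partial_gH+Hga^\top=C_g-2(a^\top g)H-ag^\top H,
\]
where $C_g$ is the matrix of $C(g,\cdot,\cdot)$. The coefficient of the $\eta$ equation is $O(\epsilon^2)$, so its monodromy is
\[
M_\eta=I-\epsilon^2(A-\epsilon A_1)H-\epsilon^3S+O(\epsilon^4),
\]
where
\[
A_1=\oint\big[2(a^\top g)\,g\,dg^\top+(a^\top dg)\,gg^\top\big],\qquad S=\oint g\,dg^\top C_g .
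\]
Both $A$ and $A_1$ are skew-symmetric, since $A+A^\top=\oint d(gg^\top)=0$ and $A_1+A_1^\top=2\oint d\big((a^\top g)gg^\top\big)=0$. Put
\begin{equation}\label{eq:Omega}
\Omega=-\log M_\eta=\epsilon^2(A-\epsilon A_1)H+\epsilon^3S+O(\epsilon^4).
\end{equation}
Then $\ee^{\Omega}$ is conjugate to $M^\top$. Hence $\tr\Omega=0$ and
\[
F=2\tr\sinh\Omega=\tfrac13\tr\Omega^3+O(\epsilon^{10}).
\]
Transposition shows that the cube of the product of a skew-symmetric and a symmetric matrix has trace zero. The cube of the first term of \eqref{eq:Omega} thus contributes nothing, and $F=\epsilon^7\tr((AH)^2S)+O(\epsilon^8)$. This is \eqref{eq:seven}.
\end{proof}

We next isolate the property of a loop that keeps $Q_p$ from vanishing. For scalar loops $f_1,f_2,f_3$, define
\begin{equation}\label{eq:tau}
\tau(f_1,f_2,f_3)=\det\begin{pmatrix}\oint f_1\,df_2&\oint f_1\,df_3\\[2pt] \oint f_1^2\,df_2&\oint f_1^2\,df_3\end{pmatrix}.
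\end{equation}
This is homogeneous of degree five and is unchanged by adding constants to the $f_i$. Call a loop $\psi$ \emph{twisted} if $\tau\ne0$ for some three linear combinations of its coordinates.

\begin{lemma}\label{lem:nonzero}
In the setting of Lemma~\ref{lem:seven}, let $V\subset\R^n$ be a subspace on which the form $H$ has rank at least three and $C$ is not zero. For every twisted loop $\psi$, there is a matrix $B$ with range in $V$ such that $Q_p(B\psi)\neq0$.
\end{lemma}

\begin{proof}
All vectors lie in $V$, orthogonality refers to $H$, and $h(X)=X^\top HX$. We first find pairwise orthogonal $X,Y,Z$ with
\begin{equation}\label{eq:XYZ}
h(X)\,h(Y)\,C(X,X,Z)\ne0 .
\end{equation}
Suppose there are none, and let $h(X)\neq0$. The form $H$ has rank at least two on $X^\perp$. Thus the vectors $Z\in X^\perp$ with $h(Z)\ne0$ are dense in $X^\perp$, and each admits a $Y\in\{X,Z\}^\perp$ with $h(Y)\neq0$. Hence $C(X,X,\cdot)$ vanishes on $X^\perp$. Apply this to $Z=h(X)X'-(X^\top HX')X$ with $X'$ arbitrary. Writing $c(X)=C(X,X,X)$, we get $2h\,Dc=3c\,Dh$. So $c^2/h^3$ is locally constant where $h\ne0$, and $c^2=\lambda h^3$ as polynomials for some constant $\lambda$. A quadratic form of rank at least three is irreducible, so unique factorization forces $\lambda=0$. Then $C=0$ on $V$, a contradiction.

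Now take linear combinations $f_1,f_2,f_3$ of the coordinates of $\psi$ with $\tau\ne0$. Replace $f_2,f_3$ by combinations of the two so that the matrix in \eqref{eq:tau} is the identity. Adding a multiple of $f_1$ to $f_3$ preserves this and achieves $\oint f_2\,df_3=0$. For real $s,r$, let $g=f_1X+sf_2Y+rf_3Z$, which has the form $B\psi$. Then
\[
A=s(XY^\top-YX^\top),\qquad (AH)^2g=-s^2h(X)h(Y)\,(f_1X+sf_2Y).
\]
The coefficient of $s^2r$ in the polynomial $Q_p(g)$ is
\[
-h(X)h(Y)\,C(X,X,Z)\oint(f_1f_3\,df_1+f_1^2\,df_3)=-\tfrac12h(X)h(Y)\,C(X,X,Z),
\]
which is nonzero by \eqref{eq:XYZ}.
\end{proof}

\begin{lemma}\label{lem:twist}
Let $\sigma$ be locally Lipschitz and not a polynomial. For every orbit there are three neurons $f_j(t)=\sigma(k_j^\top x(t)+c_j)$ with $\tau(f_1,f_2,f_3)\ne0$.
\end{lemma}

\begin{proof}
Since the orbit is injective, the neurons span a dense subspace of the continuous $T$-periodic functions. Choose a nonconstant neuron $f_1$. The functionals $\ell_j(f)=-\oint f\,d(f_1^j)$, $j=1,2$, are continuous in the uniform norm. They are linearly independent, because otherwise a nonconstant polynomial would be constant on the range of $f_1$, which is a nondegenerate interval. By density, the vectors $(\ell_1(f),\ell_2(f))$ span $\R^2$ as $f$ ranges over the neurons. Choose $f_2,f_3$ that give a basis, and integrate by parts.
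\end{proof}

\begin{theorem}\label{thm:main}
Let $\sigma:\R\to\R$ be real-analytic and not a polynomial, and let $a$ be a rule of rank at least three.
\begin{enumerate}
\item[(i)] If $a$ is a normalized gradient, then for every loop in $U$ all eigenvalues of $M$ lie on the unit circle.
\item[(ii)] Otherwise, for every orbit and almost every $\vartheta$, the features avoid the origin and $\mu>0$ for the orbit or its time reversal. If $a$ has a potential, then $\mu>0$ for both.
\end{enumerate}
In particular, under the law of \cite{ef}, the exponential divergence of Lemma~\ref{lem:growth} occurs on every orbit for almost every $\vartheta$.
\end{theorem}

\begin{proof}
(i) Let $w$ be a nonzero complex solution of the homogeneous equation with $w(T)=\lambda w(0)$ and $\lambda\neq1$. Put $\theta=(w,-\varphi^\top w)$. Then $\nu^\top\theta=0$ and $\dot\theta=-\xi\,\dot\varphi^\top w$. The range of $P$ contains $\dot\theta$, hence $(\lambda-1)\theta(0)$, and hence every $\theta(t)$. With $P^+$ the pseudoinverse, we obtain $\theta^*P^+P\nu=\theta^*\nu=0$. So $\theta^*P^+\theta$ is a positive constant, and $|\lambda|=1$.

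(ii) Let $\Theta$ be the open set of $\vartheta$ whose feature loop lies in $U$. Outside $\Theta$, we have $b_{L-1}=c-W_{L-1}\psi_{L-2}(t)$ for some $t$ and some $c$ in the countable set $(\sigma^{-1}(0))^n$. The complement of $\Theta$ is thus covered by countably many locally Lipschitz images of $\R^{N-n+1}$. It is a closed set of Hausdorff dimension at most $N-2$, so $\Theta$ is connected and has full measure.

Near each point of $\Theta$, the coefficient $a(\varphi)\dot\varphi^\top$ extends holomorphically in $\vartheta$, uniformly in $t$. Hence $M$ is analytic on $\Theta$. By \eqref{eq:test}, it suffices to find one $\vartheta\in\Theta$ with $F\neq0$ when there is a potential, and one with $\log\det M\ne0$ when there is not.

By Lemma~\ref{lem:twist}, we can make $\psi_1$ twisted. If $\tau(B\psi_{i-1})\ne0$ for a three-row matrix $B$, and $c$ is a scalar with $\sigma'(c)\neq0$, then
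\[
\tau\big(\sigma(c+\epsilon B\psi_{i-1})\big)=\epsilon^5\sigma'(c)^5\,\tau(B\psi_{i-1})+O(\epsilon^6).
\]
By induction, we can fix the first $L-2$ layers so that $\psi=\psi_{L-2}$ is twisted.

The points $p=\sigma(c)\in U$, with $c\in\R^n$ and all $\sigma'(c_j)\neq0$, form a nonempty open set. Given such a point and any matrix $B$, choose $b_{L-1}=c$ and $W_{L-1}=\epsilon\diag(\sigma'(c))^{-1}B$. Then $\varphi=p+\epsilon g_\epsilon$, where $g_\epsilon\to B\psi$ in $C^1$ as $\epsilon\to0$.

Suppose $a$ has a potential $q$. As $a$ is not a normalized gradient, $D^3q\not\equiv0$. By analyticity, the conditions $D^3q\ne0$ and $\operatorname{rank}H\ge3$ hold on an open dense subset of $U$, so we can choose $p$ to satisfy both. Take $B$ from Lemma~\ref{lem:nonzero} with $V=\R^n$. Lemma~\ref{lem:seven} gives $\epsilon^{-7}F\to Q_p(B\psi)\ne0$.

Suppose $a$ has no potential. Then $Da$ is nonsymmetric on an open dense set, in which we choose $p$. Take $B\psi=f_1X+f_2Y$ with $\oint f_1\,df_2=1$. By \eqref{eq:det},
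\[
\epsilon^{-2}\log\det M\longrightarrow X^\top Da(p)Y-Y^\top Da(p)X,
\]
which is nonzero for suitable $X$ and $Y$.
\end{proof}

Theorem~\ref{thm:main} covers the tanh, sigmoid, softplus, GELU and SiLU activations. For ReLU some restriction is necessary, because an open set of networks has a hidden layer that vanishes on the orbit. Say that a neuron is \emph{on} if its preactivation is positive along the whole orbit. Let $\mathcal O$ be the open set of $\vartheta$ for which $\psi_1$ is twisted and each later hidden layer has at least three neurons on. Lemma~\ref{lem:twist} and a choice of large biases show that $\mathcal O$ is nonempty.

\begin{theorem}\label{thm:relu}
Let $\sigma$ be the ReLU function, let the rule be \eqref{eq:split} with $\alpha\notin\{0,1\}$, and fix any orbit.
\begin{enumerate}
\item[(i)] For almost every $\vartheta\in\mathcal O$, we have $\mu>0$.
\item[(ii)] If $d=2$, then $\psi_1$ is twisted whenever two first-layer neurons with independent weight vectors are on and the preactivation of a third takes both signs on the orbit.
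\item[(iii)] Let the hidden parameters be independent centered Gaussians, with variance $s_w^2/n_{i-1}$ in $W_i$ and $s_b^2$ in $b_i$, where $s_w,s_b>0$ and $n_0=d$. At fixed depth, the probability that $\vartheta\in\mathcal O$ and $\mu>0$ tends to one as the smallest hidden width tends to infinity.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\psi_{i-1}$ is twisted, then $\tau(B\psi_{i-1})$ is a nonzero polynomial in the three-row matrix $B$. For almost every $W_i$, it is nonzero at every triple of distinct rows. Three neurons that are on output $B\psi_{i-1}$ plus a constant, so $\psi_i$ is then twisted. By Fubini's theorem, $\psi=\psi_{L-2}$ is twisted almost everywhere in $\mathcal O$.

Fix such a $\psi$. There are finitely many triples in the last hidden layer, so we may assume that its first three neurons are on. Their parameters range over the convex open set
\[
\mathcal K=\{(B,c):B\psi(t)+c>0\text{ for all }t\}.
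\]
Fix the parameters of the remaining neurons, and let $\chi(t)$ be their outputs. Scaling these parameters by $s>0$ gives the feature loop $(B\psi+c,s\chi)$. This formula defines a loop in $U$ for all $(B,c,s)\in\mathcal K\times\R$, and $F$ is analytic on that connected set.

Take $s=0$, $V=\R^3\times\{0\}$, and $p=(c,0)$ with $c>0$. By \eqref{eq:Hsplit}, $H$ has rank three on $V$. For a unit vector $Y\in V$ with $Y^\top p=0$, we have $C(p,Y,Y)=2\alpha(\alpha-1)/|p|^2\neq0$. Lemmas~\ref{lem:seven} and~\ref{lem:nonzero} give a point $(\epsilon B,c,0)$ with $F\ne0$. Hence $F\neq0$ almost everywhere on $\mathcal K\times\R$. Integrate over the remaining parameters in polar coordinates, and apply \eqref{eq:test}.

(ii) Let $f_2$ be the third preactivation, viewed as an affine function on the plane, and let $f_3=\max(f_2,0)$. Let $f_1$ be affine with $J=\det(\nabla f_1,\nabla f_2)\ne0$. Up to constants, all three are combinations of coordinates of $\psi_1$. Let $G$ be the region enclosed by the orbit and $G_+=G\cap\{f_2>0\}$, with centroids $m$ and $m_+$. Green's theorem, applied with smooth approximations of $f_3$, gives
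\[
\tau(f_1,f_2,f_3)=J^2\det\begin{pmatrix}|G|&|G_+|\\ 2\int_Gf_1&2\int_{G_+}f_1\end{pmatrix}
=2J^2|G|\,|G_+|\,\big(f_1(m_+)-f_1(m)\big).
\]
Since $f_2$ takes both signs on $G$, we have $f_2(m_+)>f_2(m)$. Thus $m_+\neq m$, and a generic $f_1$ gives $\tau\neq0$.

(iii) By (i), it suffices to show that $\Pr(\mathcal O)\to1$. By Lemma~\ref{lem:twist} and continuity, each of $\lfloor n_1/3\rfloor$ independent first-layer triples has $\tau\neq0$ with the same positive probability. So $\psi_1$ is twisted with probability tending to one.

Put $r_i=n_i^{-1/2}\big(|\psi_i(0)|+\oint|d\psi_i|\big)$. Jensen's inequality gives $\mathbb E[r_i\mid\psi_{i-1}]\le s_wr_{i-1}+s_b$, so the $r_i$ are bounded in probability, uniformly in the widths. A row $k^\top$ of $W_i$ satisfies
\[
\mathbb E\big[\max_t|k^\top\psi_{i-1}(t)|\;\big|\;\psi_{i-1}\big]\le s_wr_{i-1}.
\]
Condition on a loop $\psi_{i-1}$ with $r_{i-1}\le r$. By Markov's inequality, the neurons of layer $i$ are independently on with probability at least $\frac12\Pr(\mathcal N(0,s_b^2)>2s_wr)>0$. Let the widths tend to infinity, and then let $r\to\infty$.
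\end{proof}

A spectral constraint does not remove this instability. In a ReLU network, multiplying one hidden layer and all later hidden biases by $s>0$ multiplies $\varphi$ by $s$. Under \eqref{eq:split}, this leaves $M$ unchanged. Every unstable network therefore has a rescaled copy, with the same $\mu$, that meets any prescribed positive bounds on the spectral norms. The initial last-layer weight can also be taken arbitrarily small outside $\mathcal E$.

\subsection{Case II: Estimated $\dot x$}

We consider the simplest estimation error, a constant calibration factor $\dot{\hat x}=(1+\kappa)\dot x$. Its size is at most $|\kappa|\max|\dot x|$. Then $\hat\Gamma=(1+\kappa)\Gamma$, and
\begin{equation}\label{eq:kappa}
\dot w=a(\varphi)\big(u-(1+\kappa)\dot\varphi^\top w\big),\qquad \dot e_1=u-\dot y-\kappa\,\dot\varphi^\top w .
\end{equation}
The weights now feed back into the STA. We show that its square-root response is too weak to stop their growth.

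\begin{theorem}\label{thm:noise}
Let the gains be admissible and let $e_1(0)=e_2(0)=0$.
\begin{enumerate}
\item[(i)] Suppose $\mu>0$, and let $w(0)$ lie outside the subspace $\mathcal E$ of Lemma~\ref{lem:growth}. For every $\mu'<\mu$ there is $\kappa_0>0$ such that, for $0<|\kappa|<\kappa_0$, every solution satisfies
\[
\limsup_{t\to\infty}t^{-1}\log|e_1(t)|\ge\mu' .
\]
\item[(ii)] Let $a$ be a normalized gradient of rank at least three, and let $\sigma$ be as in Theorem~\ref{thm:main}. For every sufficiently small $\kappa\ne0$, every orbit and almost every $\vartheta$, there are initial weights for which this upper limit is positive.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Psi_\kappa$ and $M_\kappa$ belong to the rule $(1+\kappa)a$, with $|\kappa|\le1$. We first argue under the assumption that, for some $0<\mu_-<\mu_+<2\mu_-$ and some nonzero spectral projection $\Pi_\kappa$ of $M_\kappa$,
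\begin{equation}\label{eq:gap}
\|\Psi_\kappa(t)\Psi_\kappa(s)^{-1}\|\le K\ee^{\mu_+(t-s)},\qquad \|\Pi_\kappa\Psi_\kappa(t)^{-1}\|\le K\ee^{-\mu_-t}\qquad(t\ge s\ge0).
\end{equation}
Fix $t$ and let $\Lambda=\max_{s\le t}\ee^{-\mu_+s}|e_1(s)|$. Since $|\dot z|\le k_2$, for $s\le t$ we have
\[
|u(s)|\le K(1+\Lambda^{1/2})\ee^{\mu_+s/2},\qquad |w(s)|\le K(1+|w(0)|+\Lambda^{1/2})\ee^{\mu_+s}.
\]
Integrating the second equation of \eqref{eq:kappa} gives $\Lambda\le K(1+|w(0)|+\Lambda^{1/2})$. Hence $\Lambda\le K(1+|w(0)|)$, independently of $t$, and
\begin{equation}\label{eq:ubound}
|u(t)|\le K(1+|w(0)|)^{1/2}\ee^{\mu_+t/2}.
\end{equation}
Because $\mu_+/2<\mu_-$, the analogue of \eqref{eq:zeta} for $\Psi_\kappa$ and $\Pi_\kappa$ converges. Its limit $\zeta_\kappa$ satisfies
\begin{equation}\label{eq:zk}
|\zeta_\kappa-\Pi_\kappa w(0)|\le K(1+|w(0)|)^{1/2}.
\end{equation}

Suppose $\zeta_\kappa\neq0$ and $\kappa\neq0$. By \eqref{eq:gap}, $|w(t)|$ eventually exceeds a positive multiple of $\ee^{\mu_-t}$. Eliminating $\dot\varphi^\top w$ from \eqref{eq:kappa} gives
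\[
\kappa\dot w=a(\varphi)\big[(1+\kappa)(\dot y+\dot e_1)-u\big].
\]
The function $a(\varphi(t))$ is bounded and Lipschitz, so integration by parts and \eqref{eq:ubound} yield
\[
|w(t)|=O\Big(\ee^{\mu_+t/2}+|e_1(t)|+\int_0^t|e_1|\,ds\Big).
\]
Therefore $\limsup t^{-1}\log|e_1(t)|\ge\mu_-$. It remains to verify \eqref{eq:gap} and $\zeta_\kappa\ne0$ in each part.

(i) Choose $\mu_-<\mu<\mu_+$ so close to $\mu$ that $\mu_->\mu'$, that $\mu_+<2\mu_-$, and that $M$ has no eigenvalue with modulus in $[\ee^{\mu_-T},\ee^{\mu T})$. Let $\Pi_\kappa$ correspond to the annulus between the radii $\ee^{\mu_-T}$ and $\ee^{\mu_+T}$. As $\kappa\to0$, we have $M_\kappa\to M$. Cauchy's formula on the two circles then gives $\Pi_\kappa\to\Pi$, and gives \eqref{eq:gap} with $K$ independent of small $\kappa$.

The bounds above show that, on bounded intervals, $\kappa\Gamma\to0$ uniformly and the functions $(e_1,e_2)$ are equi-Lipschitz. Each subsequential limit is a Filippov solution of the unperturbed system \eqref{eq:err} starting at the origin, and is therefore zero. Thus $u\to\dot y$ locally uniformly, for any choice of solutions. Dominated convergence, using \eqref{eq:gap} and \eqref{eq:ubound}, gives $\zeta_\kappa\to\zeta\neq0$.

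(ii) For small $\kappa$, the rule $(1+\kappa)a$ still has rank at least three. Its potential is $q^{1+\kappa}$, where $q$ has degree two. For $0<|\kappa|<1/2$, this grows along some ray like a noninteger power, so it is not a polynomial. By Theorem~\ref{thm:main}(ii), $M_\kappa$ has spectral radius greater than one for almost every $\vartheta$. Then \eqref{eq:gap} holds for its dominant spectral projection, with $\mu_\pm$ close to its growth rate. By \eqref{eq:zk}, every sufficiently large $w(0)$ in the range of $\Pi_\kappa$ has $\zeta_\kappa\ne0$.
\end{proof}

The ultimate boundedness argument in Case II of \cite{ef} uses the estimate $|\Gamma-\hat\Gamma|\le\gamma|\dot x-\dot{\hat x}|$. Here $\gamma$ bounds the product of the spectral norms after training, including that of the last layer, which is subsequently adapted. Theorem~\ref{thm:noise}(i) shows that both the estimate and the conclusion can fail when only the derivative error is assumed bounded. Part (ii) shows that passing to a normalized gradient does not restore a global guarantee.

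Parameter projection \cite{ioannou} does restore the estimate. One projects $\dot w$ so that $w$ remains within its training bound, and sets $\dot b=u-\hat\Gamma-\varphi^\top\dot w$. The error dynamics \eqref{eq:err} are unchanged, and the estimate of \cite{ef} then holds for all time.

\section{Examples}

\textit{The Van der Pol cycle.} Consider the limit cycle and the hidden widths $8,16,8$ used in \cite{ef}. With tanh activations, Theorem~\ref{thm:main} gives $\mu>0$ for almost every choice of hidden layers. With ReLU activations, Theorem~\ref{thm:relu} gives $\mu>0$ for almost every choice in which the first layer has two neurons on and one that changes sign, and the other two hidden layers each have three neurons on. We make no claim about the particular trained networks of \cite{ef}. For a given network, $\mu$ is found by integrating the homogeneous part of \eqref{eq:w} over one period. No plot of the Case I prediction error can reveal it.

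\textit{Sharpness of the rank condition.} The potential $q=(1+\varphi_1^2+\varphi_2^2)^2$ defines a rule of rank two that is not a normalized gradient. The weights $w_3,\dots,w_n$ are constant, so $M$ is block triangular, with an identity block and a $2\times2$ block $M_0$ of determinant one. On the first two coordinates, $H=2q^{-1/2}I$. Expansion \eqref{eq:Omega}, which is also valid in dimension two, gives
\[
\tr M_0=2-4\epsilon^4A_{12}^2/q(p)+O(\epsilon^5).
\]
The construction in Theorem~\ref{thm:main} provides networks with $A_{12}\ne0$ and arbitrarily small $\epsilon$. Hence $|\tr M_0|<2$ on a nonempty open set of networks, and there all eigenvalues of $M$ lie on the unit circle. Rank three cannot be replaced by rank two.

\textit{Sampled implementation.} Suppose that, at equally spaced samples $\varphi_j$ of each period, the parameters move along $\xi(\varphi_j)$ just far enough to fit the current label. After the first sample, the difference of two runs obeys
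\[
w\leftarrow\big(I-a(\varphi_j)(\varphi_j-\varphi_{j-1})^\top\big)w .
\]
The product of these matrices over a period is an Euler approximation of $M$ and converges to it as the step tends to zero. When $\mu>0$, all sufficiently fine samplings are therefore exponentially unstable as well.

\section{Conclusion}

We studied the motion of the last layer of a DNN while super-twisting adaptation holds its prediction error at zero. With the correction divided equally between weight and bias, the weights of almost every analytic network, and of most wide random ReLU networks, diverge exponentially on any given periodic orbit. The network becomes an exponentially worse model of the signal that it is tracking exactly. Among analytic rules of rank at least three, only normalized gradients avoid generic instability in both directions of travel, and they never forget their initial weight error. A small calibration error transfers the divergence to the prediction, so a bound on the last layer has to be enforced online. Aperiodic inputs, and ReLU networks outside the set $\mathcal O$, are not covered by these results.

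\begin{thebibliography}{99}
\bibitem{ef} J.~G. Elkins and F.~Fahimi, ``Control-theoretic techniques for online adaptation of deep neural networks in dynamical systems,'' arXiv:2402.00761, 2024.
\bibitem{sira} H.~Sira-Ram\'irez and E.~Colina-Morles, ``A sliding mode strategy for adaptive learning in Adalines,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~42, 1995.
\bibitem{shen} S.~Shen et al., ``End-to-end stability of online active learning in large-scale neural systems,'' arXiv:2611.02488, 2026.
\bibitem{ioannou} P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.
\bibitem{sethares} W.~A. Sethares, ``Adaptive algorithms with nonlinear data and error functions,'' \emph{IEEE Trans. Signal Process.}, vol.~40, 1992.
\bibitem{rupp} M.~Rupp, ``Adaptive filters: stable but divergent,'' \emph{EURASIP J. Adv. Signal Process.}, article 104, 2015.
\bibitem{klein} C.~A. Klein and C.-H. Huang, ``Review of pseudoinverse control for use with kinematically redundant manipulators,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol.~13, 1983.
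\bibitem{shamir} T.~Shamir and Y.~Yomdin, ``Repeatability of redundant manipulators: mathematical solution of the problem,'' \emph{IEEE Trans. Autom. Control}, vol.~33, 1988.
\bibitem{ct} A.~Ch\'eritat and G.~Tahar, ``Hybrid connections on Hessian manifolds,'' arXiv:2302.12543.
\bibitem{ns} K.~Nomizu and T.~Sasaki, \emph{Affine Differential Geometry}. Cambridge University Press, 1994.
\bibitem{leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Networks}, vol.~6, 1993.
\bibitem{filippov} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{levant} A.~Levant, ``Sliding order and sliding accuracy in sliding mode control,'' \emph{Int. J. Control}, vol.~58, 1993.
\bibitem{moreno} J.~A. Moreno and M.~Osorio, ``Strict Lyapunov functions for the super-twisting algorithm,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
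\end{thebibliography}

\end{document}
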